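# Random Access Does Not Replace Memory: Download Lower Bounds for Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression when $N=O(d)$ Gaussian examples in $\mathbb R^d$ are held in read-only storage and a learner with $S$ bits of working memory pays for each example it downloads. The learner chooses its downloads adaptively and may repeat them. Sharan, Sidford and Valiant asked how memory, error and downloads trade off in this model, and left open whether limited memory costs anything at all. We prove that, even with noiseless labels, reaching error $\varepsilon$ requires $\Omega\big(d\min\{\log(1/\varepsilon),\ \log u/\log\log u\}\big)$ downloads, where $u=d^2\log(1/\varepsilon)/S$. Consequently, for small fixed $\varepsilon$ and $o(d^2)$ memory, no access strategy beats gradient descent by more than a constant factor. Moreover, finishing in $O(d)$ downloads requires $\Omega(d^2\log(1/\varepsilon))$ bits. The proof adds label noise to one group of examples at a time. The learner can notice such a change only if a small set of examples, combined with its memory states, already localizes the solution.

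## 1 Introduction

How much working memory fast learning requires is a basic question in learning theory, and linear regression is its standard continuous test case. A learner that stores $d$ noiseless equations can solve them directly. Gradient descent and the randomized Kaczmarz method [15] store only a few vectors, but read $\Theta(d\log(1/\varepsilon))$ equations to reach error $\varepsilon$. When each example is seen only once, the slowdown is known to be necessary. Sharan, Sidford and Valiant [1] proved an $\Omega(d\log\log(1/\varepsilon))$ sample bound for small $\varepsilon$, and recent work reaches $\Omega(d\log(1/\varepsilon))$ [2, 3].

Training data, however, usually remain in storage. The learner can return to any example, and can decide which one to read from what it has seen so far. This leads to a question posed in [1, Section 1.1]:

*If $O(d)$ examples sit in read-only storage and each download is charged, how do working memory, error and the number of downloads trade off?*

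The authors call this the cell-probe setting. They write that establishing "any nontrivial gap between memory-constrained and unconstrained learning" in it "would be exciting, though may be quite difficult."

We establish such a gap, and determine the order of the download complexity over a wide range of parameters. The main obstacle is that a revisited example is correlated with the memory. Because the access order is arbitrary, the data also cannot be divided among a few players who take turns passing the memory state.

We instead follow an *observer* who sees a few snapshots of the memory and a small set of examples. The central step shows that an observer with $d/8$ examples localizes the solution little better than one with $d/16$ examples, provided that we maximize over all ways of adding label noise. Each batch of $d/16$ downloads can therefore be handed to the observer and then taken away again at bounded cost.

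Our contributions are:

1. We prove a lower bound for arbitrary adaptive, randomized learners with exact real-valued examples (Theorem 3.5). To our knowledge it is the first superlinear bound in this model.
2. We show that $\Theta(d\log(1/\varepsilon))$ downloads are optimal for small fixed $\varepsilon$ and $o(d^2)$ memory. With $S\le d^{1.99}$ this holds down to $\varepsilon=d^{-1/\log\log d}$, and up to a factor $\log\log d$ for $\varepsilon=1/\mathrm{poly}(d)$ (Corollary 3.6).
3. We show that $O(d)$ downloads require $\Omega(d^2\log(1/\varepsilon))$ bits. For $\varepsilon\le1/d$ this matches the cost of storing the linear system.

**Related work —** The closest results are the one-pass bounds [1, 2, 3], which do not allow an example to be read twice. The multi-pass bounds [7, 8, 9] concern other learning problems and fix the order of the data. Cutting a computation into windows and grouping inputs by access pattern comes from the theory of branching programs [12, 13, 14]. Our new ingredients are the comparison between noise levels and the reduction from large observers to small ones. Appendix A gives more detail.

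**Notation —** $B(x,r)$ is a closed Euclidean ball, and $\|X\|$ is the operator norm of a matrix. The total mass of a measure $\mu$ is $|\mu|$. We write $\chi_\sigma(s)=e^{-|s|/\sigma}/(2\sigma)$ for the Laplace density. The letter $C$ denotes an absolute constant that may change from line to line.

## 2 Problem setting

**Data model —** Storage holds $D=((x_i,y_i))_{i\le N}$, where $y_i=x_i^\top\theta+\zeta_i$. The matrix $X$ has rows $x_i^\top$. For $A\subseteq[N]$, the symbols $D_A$ and $X_A$ denote the corresponding examples and rows.

**Learner (cell-probe model) —** The learner has a state in $\{0,1\}^S$ and runs for $T\ge1$ steps. At each step it selects an index $i$ as a function of its state. It then downloads $(x_i,y_i)$ and computes a new state from the old state and this example. The estimate $\hat\theta$ is a function of the final state.

**Windows, rounds and transcripts —** Set
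$$
t=\lceil T/d\rceil,\qquad p=32t,\qquad K=(p^2+1)^p,\qquad k=\lfloor d/K\rfloor,\qquad \Xi=N+K^3\frac{S+N}{d}.
$$
Suppose that $d\ge2K$; the other case is elementary and is handled in Appendix E. A *window* is a run of $\lfloor d/(16p)\rfloor$ consecutive steps, and a *round* consists of $p$ windows. A round thus has between $d/32$ and $d/16$ steps. We pad the computation to exactly $p$ rounds.

The *transcript* $W_r$ records, for each window in the first $r$ rounds, the set of indices downloaded and the state at the end of the window. It takes at most $2^{p^2(S+N)}$ values.

**Potential —** For a finite measure $\mu$ on the unit sphere, define
$$
\|\mu\|_\gamma=\sup_{x\in\mathbb R^d,\ r>0}r^{-\gamma}\mu(B(x,r)).
$$
For a posterior $\mu$, this is the best expected reward for naming a ball, when a ball of radius $r$ that contains $\theta$ pays $r^{-\gamma}$. The supremum can be taken over a countable family of balls.

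A *noise profile* $\psi=(\psi_1,\dots,\psi_N)$ is a list of bounded probability densities. Under $\mathbb P_\psi$ the noises are independent with $\zeta_i\sim\psi_i$. For a fixed deterministic learner, and with $\mathcal G$ as in (2) below, let
$$
\Phi_r(\gamma,a)=\sup_{\psi}\ \max_{|A|\le a}\ \mathbb E_\psi\big\|\mathbb P_\psi(\theta\in\cdot\,,\ \mathcal G\mid D_A,W_r)\big\|_\gamma. \tag{1}
$$

### 2.1 Assumptions

**A1.** $N\ge d\ge2$. The vector $\theta$ is uniform on the unit sphere, and the $x_i$ are i.i.d. $\mathcal N(0,I_d)$ and independent of $\theta$.

**A2.** The noises $\zeta_i$ are independent of each other and of $(\theta,X)$. Their laws are arbitrary, and $\zeta_i=0$ is allowed.

**A3.** The learner's selection, update and output maps are measurable. They may depend on the step number and on a random string independent of $(\theta,D)$.

**Discussion of assumptions —** Computation and randomness are free, and a downloaded example is seen at infinite precision. Only the state kept between downloads is charged. A learner with noiseless labels can also simulate any link function, so our bound applies to every Gaussian single-index model.

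**A derived event —** By Gaussian concentration, the event
$$
\mathcal G=\{\|x_i\|\le2\sqrt d\ \text{ for all }i\le N\} \tag{2}
$$
has probability at least $1-Ne^{-d/2}$.

## 3 Theoretical results

We first describe the effect of adding label noise to one block of examples. We then show that noise on most examples spreads out the posterior. These two facts control the growth of the potential (1), which gives the lower bound.

### 3.1 Adding label noise to a block

In the first lemma, $\mu$ represents what the other examples say about $\theta$, and $f$ is the constraint that a transcript places on the block.

**Lemma 3.1 (Adding noise or localizing).** *Let $n\ge1$ and $k\ge2$ be integers, and let $\gamma\ge2k$, $h\ge0$ and $\sigma\in(0,1]$. Let $\mu$ be a finite measure on the unit sphere and $\psi$ a bounded probability density on $\mathbb R^n$. For $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$, define*
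$$
\nu(d\theta)=\psi(y-X\theta)\,\mu(d\theta),\qquad
\tilde\nu(d\theta)=(\psi*\chi_\sigma^{\otimes n})(y-X\theta)\,\mu(d\theta).
$$
*Let $\int$ denote integration against the standard Gaussian law in $X$ and Lebesgue measure in $y$. Then every measurable $f(X,y)\in[0,1]$ satisfies*
$$
\int f\,|\nu|\ \le\ \Gamma_n\int f\,|\tilde\nu|\ +\ \sigma^{\gamma-2k}\int f\,\|\nu\|_\gamma\ +\ e^{-h}|\mu|, \tag{3}
$$
*where $\Gamma_n=\ell^2\exp\big(C(n+k+(h+d)/k)\big)$ and $\ell=1+\log_2(1/\sigma)$.*

*Proof sketch.* We greedily remove from $\nu$ pieces that are spread out in balls of radius at least $\sigma$. What remains is controlled by the second term. For a spread piece, $k$ independent samples span a large volume, and a $k$-th moment calculation compares its mass with that of $\tilde\nu$. See Appendix B. ∎

We will take $h$ to be roughly the length of the transcript. The division of $h$ by $k$ is what allows nearly quadratic memory.

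### 3.2 Posterior spread under label noise

For a set $U$, let $U^\sigma$ be its closed $\sigma$-neighborhood.

**Lemma 3.2 (Few exact equations leave the posterior spread out).** *Assume **A1**. Let $d\ge4$, $|A|\le d/4$ and $0<\gamma\le d/8$, and fix a noise profile $\psi$. There is a function $\Omega\ge1$ of $(X,X_A\theta)$, with $\mathbb E\,\Omega^{3d/8}\le C^d$, such that the following hold.*

*(i) For $0\le\beta\le3d/8$, the law $\lambda$ of $\theta$ given $(D_A,X_A\theta)$ satisfies $\|\lambda\|_\beta\le C^d\Omega^\beta$.*

*(ii) Let $\sigma\le1$, and suppose that each $\psi_i$ with $i\notin A$ is the convolution of $\chi_\sigma$ with a probability measure. Let $\pi$ be the law of $\theta$ given $(D,X_A\theta)$. On $\mathcal G$, every Borel set $U$ contained in a ball of radius $\rho$ satisfies*
$$
\pi(U)\le e^{CN}(\rho/\sigma)^{3\gamma}\big[\pi(U^\sigma)+\sigma^\gamma\Omega^{3\gamma}\big].
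$$

*Proof sketch.* The exact equations in $A$ leave a sphere of dimension at least $d/2$. On it, the likelihood of the other examples is at most $e^{CN}$ times its average over a small cap. See Appendix C. ∎

### 3.3 Growth of the potential

In this subsection we assume **A1** and $d\ge2K$, and the learner is deterministic. One round can be absorbed by enlarging the observer.

**Lemma 3.3 (One round).** *For $r<p$, we have $\Phi_{r+1}(\gamma,d/16)\le2^N\Phi_r(\gamma,d/8)$.*

*Proof.* Fix $\psi$ and sets $A,U$ of size at most $d/16$. Let $E_U$ be the event that round $r+1$ downloads exactly the set $U$. This event is determined by $W_{r+1}$. It is also determined by $(W_r,D_U)$, since we can simulate the round and stop if it requests an index outside $U$. On $E_U$, the simulation produces $W_{r+1}$. By convexity of the norm,
$$
\mathbb E\big[1_{E_U}\|\mathbb P(\theta\in\cdot,\mathcal G\mid D_A,W_{r+1})\|_\gamma\big]
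\le\mathbb E\big[1_{E_U}\|\mathbb P(\theta\in\cdot,\mathcal G\mid D_{A\cup U},W_r)\|_\gamma\big].
$$
Summing over $U$ proves the claim. ∎

If we only enlarged the observer, it would soon hold $d$ equations. The next result shrinks it back.

**Proposition 3.4 (From large observers to small ones).** *For $r\le p$ and $\gamma\in[d/16,d/8]$,*
$$
\Phi_r(\gamma-2k-3,\ d/8)\le e^{C\Xi}\big(1+\Phi_r(\gamma,d/16)\big).
$$

*Proof sketch.* Give the observer every example that occurs in more than $p$ windows. Group the other examples by the set of windows in which they occur. The windows that touch one group contain at most $d/16$ examples in total.

Now add noise to the groups one at a time. The localization term in (3) then involves only a small observer. Once all groups are noisy, Lemma 3.2 limits what the large observer can guess. We repeat this at geometrically increasing noise levels, so that the gain from Lemma 3.2 outweighs the factors $\Gamma_n$. See Appendix D. ∎

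### 3.4 The download lower bound

**Theorem 3.5 (Memory, error and downloads).** *Assume **A1**–**A3**, and let $t=\lceil T/d\rceil$. For every $\varepsilon\in(0,1]$,*
$$
\mathbb P\big(\|\hat\theta-\theta\|\le\varepsilon\big)\le Ne^{-d/2}+\exp\Big(CtN+(2t)^{Ct}\,\frac{S+N}{d}\Big)\,\varepsilon^{d/16}. \tag{4}
$$

*Proof.* Alternate Lemma 3.3 and Proposition 3.4 over the $p$ rounds. The details are in Appendix E. ∎

**Corollary 3.6 (Linearly many stored examples).** *For each $\alpha\ge1$ there is $c>0$ with the following property. Suppose that $d\ge1/c$, $d\le N\le\alpha d$, $\varepsilon\le c$ and $d\le S\le c\,d^2\log(1/\varepsilon)$. Any learner that reaches error $\varepsilon$ with probability at least $2/3$ has*
$$
T\ge c\,d\,\min\Big\{\log\frac1\varepsilon,\ \frac{\log u}{\log\log u}\Big\},\qquad u=\frac{d^2\log(1/\varepsilon)}{S}.
$$

*Proof.* See Appendix E. ∎

**How tight is the bound? —** Take noiseless labels and $N=\lceil\alpha d\rceil$ with $\alpha>1$ fixed. With high probability, the spectrum of $X^\top X/N$ lies in a fixed compact subinterval of $(0,\infty)$. Gradient descent then converges in $O(\log(1/\varepsilon))$ sweeps. It stores two vectors at precision $\varepsilon/\mathrm{poly}(d)$, which takes $O(d\log(d/\varepsilon))$ bits. For any budget at least this large, the corollary is therefore tight whenever $\log(1/\varepsilon)=O(\log u/\log\log u)$.

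At the other extreme, storing and solving $d$ equations takes $d$ downloads and $O(d^2\log(d/\varepsilon))$ bits [1]. When $\varepsilon\le1/d$, the corollary shows that no learner with $O(d)$ downloads can save more than a constant factor in memory.

## 4 Conclusion

Limited memory slows down linear regression even when the learner can revisit examples in any order. This answers the cell-probe question of [1] for regression, with the optimal order of downloads in the range described above.

Three questions remain. For extremely small $\varepsilon$ and low memory, our bound is limited by the term $\log u/\log\log u$ and is far from the known algorithms. Our constant depends on $N/d$, so the theorem does not subsume the one-pass bounds [2, 3]. Finally, the parity version of the question in [1] is not covered. We pay $2^{O(N)}$ per round for adaptivity, which high precision can offset but a $d$-bit secret cannot.

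## Appendix A. Related Work

### A.1 Memory-bounded learning

Following a conjecture of [4], Raz [5] proved that learning parities from a stream requires quadratic memory or exponentially many samples. Extensions to several passes in a fixed order appear in [7, 8]. Quadratic space bounds for linear prediction from a stream are proved in [6].

For noiseless Gaussian regression, [2] proves that a one-pass learner with $O(d^2)$ bits needs $\Omega(d\log(1/\varepsilon))$ samples. The companion paper [3] analyzes the subsphere left by a batch of exact equations, an object that also appears in Lemma 3.2. Controlling memory through high moments of random projections goes back to [1], which builds on Raz's method.

### A.2 Branching programs

The method of [10, 11] handles random access, but needs an output longer than the memory. Here the whole answer fits in memory. For short outputs, [12, 13, 14] group inputs by the time segments that read them and extract a combinatorial rectangle, typically after fixing most of the input. In an overdetermined noiseless system, fixing most examples reveals $\theta$. We keep their grouping and replace the rectangle step by the gradual addition of noise.

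### A.3 Projections of measures

The quantity $\|\mu\|_\gamma$ is the Frostman constant of geometric measure theory. It is classical that such growth conditions make random projections regular [16]. Lemma 3.1 is a relative form of this principle, with an exceptional term small enough for a union bound over transcripts. Its greedy step is a Vitali covering argument.

## Appendix B. Proof of Lemma 3.1 (adding noise or localizing)

For each power of two $\Delta\in[2\sigma,2]$, fix a maximal $\Delta/2$-separated subset of the unit ball. The balls $B(b,\Delta)$ centered at its points are called *net balls*. There are at most $\ell$ scales. By a volume comparison, each point lies in at most $5^d$ net balls of a given scale.

A nonzero measure $\nu'$ supported in a net ball of radius $\Delta$ is *spread* if
$$
\nu'(B(x,r))\le2(4r/\Delta)^{2k}|\nu'|\qquad\text{for all }x,r. \tag{5}
$$
In Steps 1–3, fix a net ball $B=B(b,\Delta)$ with $\mu(B)>0$. Write $v=(\theta-b)/\Delta$, so that $\|v\|\le1$ on $B$.

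**Step 1: samples from a spread measure span a large volume.** Let $F$ be a linear subspace of dimension less than $k$, and let $a\le1$. The points of the unit ball within distance $a$ of $F$ are covered by $(3/a)^k$ balls of radius $2a$. If $\nu'$ is spread and $\theta\sim\nu'/|\nu'|$, then (5) gives
$$
\mathbb P(\operatorname{dist}(v,F)\le a)\le2(3/a)^k(8a)^{2k}\le(272a)^k.
$$
Hence $\mathbb E\log\operatorname{dist}(v,F)\ge-7$.

Let $\operatorname{Vol}$ be the square root of the Gram determinant of $v_1,\dots,v_k$. It is the product of the distances of each vector from the span of the earlier ones. For independent samples, therefore,
$$
\mathbb E\log\operatorname{Vol}\ge-7k. \tag{6}
$$

**Step 2: an upper bound on a $k$-th moment.** Let $Z$ be an independent standard Gaussian $n\times d$ matrix, and put
$$
s=\sigma/\Delta,\qquad X_0=X+sZ,\qquad y_0=y+sZb.
$$
Then
$$
y-X\theta=(y_0-X_0\theta)+\sigma Zv. \tag{7}
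$$
Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_n)$. Define
$$
G=\int_B(\psi*\varphi_\sigma)(y_0-X_0\theta)\,\mu(d\theta),\qquad
Y=\int_{B^k}\operatorname{Vol}^{\,n}\prod_{l=1}^ke^{-\|Zv_l\|^2/2}\,\nu(d\theta_l),
$$
and set $H_B(X,y)=\mathbb E_Z[Y/G^{k-1}]$. Note that $G>0$.

The substitution $y\mapsto y_0$ preserves Lebesgue measure. Given $X_0$, the entries of $Z$ are independent Gaussians of variance $1/(1+s^2)\ge1/2$. So when $\operatorname{Vol}>0$, the conditional density of $(Zv_1,\dots,Zv_k)$ is at most $2^{nk/2}(2\pi)^{-nk/2}\operatorname{Vol}^{-n}$.

Inserting this bound and using (7), we obtain $\mathbb E[Y\mid X_0]\le2^{nk/2}G^k$ for each fixed $y_0$. Since $G$ integrates to $\mu(B)$ in $y_0$,
$$
\int H_B\le2^{nk/2}\mu(B). \tag{8}
$$

**Step 3: a pointwise lower bound.** Fix $(X,y)$, and let $\nu'\le\nu$ be spread in $B$. Jensen's inequality and (6) give
$$
\mathbb E_Z\log Y\ge k\log|\nu'|-7.5\,nk.
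$$
For $\tau\in[\sigma,\sqrt2\sigma]$ we have $\varphi_\tau\le3^n\chi_\sigma^{\otimes n}$. By (7),
$$
\mathbb E_ZG=\int_B\big(\psi*\varphi_{\sigma\sqrt{1+\|v\|^2}}\big)(y-X\theta)\,\mu(d\theta)\le3^n\tilde\nu(B).
$$
Applying Jensen's inequality again,
$$
H_B\ge\exp\big(\mathbb E_Z\log Y-(k-1)\log\mathbb E_ZG\big)\ge e^{-9nk}\,\frac{|\nu'|^k}{\tilde\nu(B)^{k-1}}.
$$
Let $Q>0$. Distinguishing whether or not $|\nu'|\le Q\tilde\nu(B)$ yields
$$
|\nu'|\le Q\,\tilde\nu(B)+Q^{1-k}e^{9nk}H_B. \tag{9}
$$

**Step 4: greedy decomposition.** Keep $(X,y)$ fixed, and start with the remainder $\omega=\nu$. Stop if some ball of radius $r\le\sigma$ has $\omega(B(x,r))\ge r^{2k}|\omega|$. In that case
$$
|\omega|\le\sigma^{\gamma-2k}\|\nu\|_\gamma. \tag{10}
$$

Otherwise put $M=\|\omega\|_{2k}$. In the supremum defining $M$, the unit ball gives the value $|\omega|$, and balls of radius below $\sigma$ or above $1$ give less. So $M$ is finite, and some $B(x,r)$ with $r\in[\sigma,1]$ has mass at least $Mr^{2k}/2$. We may take $\|x\|\le1$, because projecting $x$ onto the unit ball does not increase its distance to any point of the sphere.

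This ball lies in a net ball $B=B(b,\Delta)$ with $2r\le\Delta<4r$. Thus $M\le2(4/\Delta)^{2k}\omega(B)$. It follows that $\omega|_B$ is spread, and that
$$
\omega(B(b,3\Delta))\le2\cdot12^{2k}\,\omega(B).
$$
Select $B$, delete $B(b,3\Delta)$ from $\omega$, and repeat.

Selected balls of the same scale are disjoint, because a ball of radius $\Delta$ that meets $B$ has no remaining mass. In particular, the procedure terminates. Summing (9) over the selected balls and adding (10) gives
$$
|\nu|\le2\cdot12^{2k}Q\ell\,|\tilde\nu|+\sigma^{\gamma-2k}\|\nu\|_\gamma+2\cdot12^{2k}Q^{1-k}e^{9nk}\sum_BH_B, \tag{11}
$$
where the last sum runs over all net balls of positive $\mu$-mass.

**Step 5: conclusion.** Choose $Q$ so that $Q^{k-1}=2\cdot12^{2k}e^{10nk}\ell\,5^de^h$. By (8) and the overlap bound, the last term of (11) integrates to at most $e^{-h}|\mu|$. Since $k\ge2$, we also have $2\cdot12^{2k}Q\ell\le\Gamma_n$. Multiplying (11) by $f$ and integrating proves (3). ∎

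## Appendix C. Proof of Lemma 3.2 (posterior spread)

**Step 1: the slice.** Almost surely, the set $\Sigma=\{\theta':\|\theta'\|=1,\ X_A\theta'=X_A\theta\}$ is a sphere of dimension $q=d-|A|-1\ge d/2$. The law $\lambda$ is uniform on $\Sigma$. The radius $R$ of $\Sigma$ is the length of the projection of $\theta$ onto $\ker X_A$. Define
$$
\Omega=\max\{1,\|X\|/\sqrt N\}/R.
$$
The radius $R$ is independent of $X$. The standard bound for projections of a uniform unit vector gives $\mathbb P(R\le a)\le(2a)^{3d/4}$. Gaussian concentration and $N\ge d$ give $\mathbb E(\|X\|/\sqrt N)^d\le C^d$. Hence $\mathbb E\,\Omega^{3d/8}\le C^d$.

Let $\operatorname{cap}(a)$ be the $\lambda$-measure of a ball of radius $a$ centered on $\Sigma$. Integration in polar coordinates gives
$$
\operatorname{cap}(a)/\operatorname{cap}(a')\le C^d(a/a')^q\qquad\text{for }a\le a'\le R. \tag{12}
$$
Any ball of radius $r$ meets $\Sigma$ inside a cap of radius $2r$. If $2r\le R$, then (12) with $a'=R$ bounds its measure by $C^d(r/R)^\beta$. If $2r>R$, this bound is trivial. This proves (i).

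**Step 2: comparison with a local average.** The law $\pi$ is proportional to $\mathcal L\,d\lambda$, where $\mathcal L(\vartheta)=\prod_{i\notin A}\psi_i(y_i-x_i^\top\vartheta)$. Each $\log\psi_i$ in this product is $1/\sigma$-Lipschitz, because $\log\chi_\sigma$ is.

Put $\sigma'=\min\{\sigma,1/\Omega\}$, so that $\sigma'\le R$. Fix $\vartheta\in\Sigma$, and draw $\vartheta'$ uniformly from $\Sigma\cap B(\vartheta,\sigma')$. The tangential part of $\vartheta'-\vartheta$ is isotropic in $q$ dimensions and has length at most $\sigma'$. The normal part has a fixed direction and length at most $\sigma'^2/(2R)$. On $\mathcal G$, therefore,
$$
\mathbb E_{\vartheta'}\sum_i|x_i^\top(\vartheta'-\vartheta)|
\le\frac{\sigma'}{\sqrt q}\sum_i\|x_i\|+\frac{\sigma'^2}{2R}\sqrt N\,\|X\|\le4\sigma N.
$$
Jensen's inequality then gives
$$
\mathcal L(\vartheta)\le\frac{e^{4N}}{\operatorname{cap}(\sigma')}\int_{B(\vartheta,\sigma')}\mathcal L\,d\lambda.
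$$

**Step 3: conclusion.** Integrate over $\vartheta\in U\cap\Sigma$. If $2\rho\le\sigma'$, then (12) and $q\ge3\gamma$ give
$$
\pi(U)\le e^{CN}(\rho/\sigma')^{3\gamma}\,\pi(U^\sigma).
$$
If $2\rho>\sigma'$, the same inequality is trivial. Finally,
$$
(\sigma/\sigma')^{3\gamma}\le1+(\sigma\Omega)^{3\gamma}\le1+\sigma^\gamma\Omega^{3\gamma}.
$$
Together with $\pi(U^\sigma)\le1$, this proves (ii). ∎

## Appendix D. Proof of Proposition 3.4 (from large observers to small ones)

Write $W=W_r$ and $\Phi=\Phi_r(\gamma,d/16)$. Fix a profile $\psi$ and a set $A_0$ with $|A_0|\le d/8$. Since $d\ge2K$ and $K\ge64p$, we have $k\ge2$ and $2k+3\le4k<\gamma$.

### D.1 Step 1: reduction to one radius

It suffices to prove that, for every $\rho\in(0,1]$ and every measurable guess $g=g(D_{A_0},W)$,
$$
\mathbb P_\psi\big(\mathcal G,\ \|\theta-g\|\le\rho\big)\le e^{C\Xi}(1+\Phi)\,\rho^{\gamma-2k-2}. \tag{13}
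$$

To see this, fix for each $\rho\in\{1,\frac12,\frac14,\dots\}$ a finite $\rho/2$-net of the unit ball that contains the origin. Let $\omega=\mathbb P_\psi(\theta\in\cdot,\mathcal G\mid D_{A_0},W)$, and let $g_\rho$ maximize $\omega(B(g,\rho))$ over this net. The intersection of the sphere with any ball of radius $a$ lies in one of these balls with $\rho\le4a$. Hence
$$
\|\omega\|_{\gamma-2k-3}\le4^\gamma\sum_\rho\rho^{-(\gamma-2k-3)}\,\omega(B(g_\rho,\rho)).
$$
Taking expectations and using (13) proves the proposition, since $\sum_\rho\rho=2$.

Call an index *heavy* if it occurs in more than $p$ windows of $W$. There are at most $pd/16$ downloads, so at most $d/16$ indices are heavy. For $A\supseteq A_0$ with $|A|\le d/4$, define
$$
\mathcal S=\mathcal G\cap\{\text{all heavy indices lie in }A\}\cap\{\|\theta-g\|\le\rho\}.
$$
These events, of which there are at most $2^N$, cover the event in (13). So we fix $A$ and bound $\mathbb P_\psi(\mathcal S)$.

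### D.2 Step 2: a sequence of noise profiles

Let $\sigma_j=\Lambda^j\rho$, where $\Lambda>1$ is chosen in Step 5. Put $\psi^0=\psi$. For $F\subseteq[N]\setminus A$, obtain $\psi^{j,F}$ from $\psi^j$ by convolving the densities indexed by $F$ with $\chi_{\sigma_{j+1}}$. Set
$$
\psi^{j+1}=\psi^{j,[N]\setminus A},\qquad P_j=\mathbb P_{\psi^j}(\mathcal S).
$$
The learner and the function $g$ are the same under all of these profiles.

We claim that whenever $\sigma_j\le1$, $|V|\le d/16$ and $\psi'=\psi^{j,F}$,
$$
\mathbb E_{\psi'}\big\|\mathbb P_{\psi'}(\theta\in\cdot,\ \mathcal S\mid D_V,W)\big\|_\gamma\le e^{CN}(\rho/\sigma_j)^{2\gamma}(1+\Phi). \tag{14}
$$

For $j=0$ this follows from $\mathcal S\subseteq\mathcal G$. For $j\ge1$, apply Lemma 3.2(ii) with $\sigma=\sigma_j$ to the set $B(x,a)\cap B(g,\rho)$, and then condition on $(D_V,W)$. This gives
$$
\mathbb P_{\psi'}(\theta\in B(x,a),\ \mathcal S\mid D_V,W)\le e^{CN}\Big(\frac{\min\{a,\rho\}}{\sigma}\Big)^{3\gamma}(a+\sigma)^\gamma M,
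$$
where
$$
M=\|\mathbb P_{\psi'}(\theta\in\cdot,\mathcal G\mid D_V,W)\|_\gamma+\mathbb E_{\psi'}[\Omega^{3\gamma}\mid D_V,W].
$$
Since $\rho\le\sigma$, considering the cases $a\le\sigma$ and $a>\sigma$ separately shows that
$$
\Big(\frac{\min\{a,\rho\}}{\sigma}\Big)^{3\gamma}(a+\sigma)^\gamma\le(2a)^\gamma(\rho/\sigma)^{2\gamma}.
$$
As $\mathbb E M\le\Phi+C^d$, the claim follows.

### D.3 Step 3: adding noise to one group

Fix $j$ with $\sigma_{j+1}\le1$, and fix a transcript value $w$ whose heavy indices lie in $A$.

The event $\{W=w\}$ is an intersection of one event per window. That event says that the learner, started in the recorded state, downloads exactly the recorded set and ends in the next recorded state. It depends only on the examples in the recorded set.

Group the indices outside $A$ by the set of windows of $w$ in which they occur. Each such set has at most $p$ elements, so there are at most $K$ groups. The labels of indices that occur in no window do not affect $\mathcal S\cap\{W=w\}$. Adding noise to them leaves the probability of this event unchanged.

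Let $J$ be any other group, and let $V$ be the union of the index sets of the windows in which it occurs. Then $J\subseteq V$ and $|V|\le d/16$. Let $F$ be the union of the groups already processed, and put $\psi'=\psi^{j,F}$.

Write $\mathcal S\cap\{W=w\}=E\cap E'$ as follows.

- The event $E$ consists of the window events that involve $J$ and the bounds $\|x_i\|\le2\sqrt d$ for $i\in J$. It depends only on $D_V$.
- The event $E'$ consists of all the other conditions, including $\|\theta-g(D_{A_0},w)\|\le\rho$. It depends only on $\theta$ and the examples outside $J$.

Condition on $D_{V\setminus J}$, and define
$$
f(X_J,y_J)=1_E,\qquad \mu=\mathbb P_{\psi'}(\theta\in\cdot,\ E'\mid D_{V\setminus J}).
$$
Given $\theta$, the examples in $J$ are independent of the others. So, restricted to $E\cap E'$, the conditional law of $(\theta,D_J)$ is $f\,\nu(d\theta)$ times the reference measure of Lemma 3.1. Here $\nu$ is formed from the density $\prod_{i\in J}\psi_i'$. Adding noise to $J$ replaces $\nu$ by $\tilde\nu$, and changes neither $f$, nor $\mu$, nor the law of $D_{V\setminus J}$.

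Because $w$ is fixed, Lemma 3.2(i) gives
$$
\mathbb E|\mu|\le\mathbb P_{\psi'}\big(\|\theta-g(D_{A_0},w)\|\le\rho\big)\le C^d\rho^{3\gamma}.
$$
Apply Lemma 3.1 with $\sigma=\sigma_{j+1}$ and $h=p^2(S+N)+\log K$, and average over $D_{V\setminus J}$. We obtain
$$
\begin{aligned}
\mathbb P_{\psi^{j,F}}(\mathcal S,W=w)\le{}&\Gamma_{|J|}\,\mathbb P_{\psi^{j,F\cup J}}(\mathcal S,W=w)+e^{-h}C^d\rho^{3\gamma}\\
&+\sigma_{j+1}^{\gamma-2k}\,\mathbb E_{\psi'}\big\|\mathbb P_{\psi'}(\theta\in\cdot,\ \mathcal S,\ W=w\mid D_V)\big\|_\gamma .
\end{aligned}\tag{15}
$$

### D.4 Step 4: summing over groups and transcripts

We first bound the product of the factors $\Gamma_{|J|}$ over all groups. The group sizes sum to at most $N$, and we have$$
Kk\le d,\qquad \frac{K(h+d)}{k}\le CK^3\frac{S+N}{d},\qquad \ell^{2K}\le\frac{2(3K)^{2K}}{\rho}.
$$
The last inequality uses $\sigma_{j+1}\ge\rho$ and $x^{2K}\le(2K)!\,e^x$ with $x=\ell\log2$. So the product is at most
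$$
\Gamma:=e^{C\Xi}/\rho,
$$
uniformly in $w$, $j$ and $\Lambda$.

Iterate (15) over the groups of $w$, and then sum over $w$. By the choice of $h$, the terms containing $e^{-h}$ sum to at most $C^d\rho^{3\gamma}$.

The pairs $(F,V)$ in the last term depend on $w$, but each pair occurs at most once for a given $w$. We may therefore enlarge the sum to run over all $w$ and all pairs with $F\subseteq[N]\setminus A$ and $|V|\le d/16$. There are at most $4^N$ pairs. For a fixed pair, homogeneity of the norm gives
$$
\sum_w\mathbb E_{\psi'}\|\mathbb P_{\psi'}(\theta\in\cdot,\mathcal S,W=w\mid D_V)\|_\gamma
=\mathbb E_{\psi'}\|\mathbb P_{\psi'}(\theta\in\cdot,\mathcal S\mid D_V,W)\|_\gamma,
$$
which is bounded by (14).

For a sufficiently large constant $C$, define
$$
e_j=e^{CN}(1+\Phi)\,\rho^{-2k}\,\sigma_{j+1}^\gamma\,(\rho/\sigma_j)^{2\gamma}.
$$
This also dominates $C^d\rho^{3\gamma}$ when $\sigma_j\le1$. We have shown that
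$$
P_j\le\Gamma\,(P_{j+1}+e_j)\qquad\text{whenever }\sigma_{j+1}\le1. \tag{16}
$$

### D.5 Step 5: summing over noise levels

Let $j_*$ satisfy $\sigma_{j_*}\le1<\sigma_{j_*+1}$. Any measure on the sphere has total mass at most its norm $\|\cdot\|_\gamma$. So (14) with $F=V=\varnothing$ gives $P_{j_*}\le e_{j_*}$.

Choose $\Lambda$ so that $\Lambda^\gamma=2\Gamma$. Then
$$
e_j=e^{CN}(1+\Phi)\,\rho^{\gamma-2k}\,(2\Gamma)^{1-j}.
$$
Iterating (16) yields
$$
\mathbb P_\psi(\mathcal S)=P_0\le\sum_{j=0}^{j_*}\Gamma^{j+1}e_j\le4\Gamma^2e^{CN}(1+\Phi)\,\rho^{\gamma-2k}.
$$
Substituting $\Gamma=e^{C\Xi}/\rho$ and summing over $A$ proves (13). ∎

## Appendix E. Proofs of Theorem 3.5 and Corollary 3.6 (download lower bound)

**Step 1: reductions.** By conditioning on the random string, we may assume that the learner is deterministic.

Suppose that $d<2K$. There are at most $2^S$ possible outputs, so the success probability is at most $2^SC^d\varepsilon^{d-1}$. Since $2K\le(2t)^{Ct}$, this implies (4). From now on assume that $d\ge2K$.

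We may also assume that the noises have bounded densities. Indeed, add independent $\mathcal N(0,\eta^2)$ noise to each stored label. The marginal law of a single example $(x_i,y_i)$ is absolutely continuous on $\mathbb R^{d+1}$, because $d\ge2$.

For a fixed step and state, the update is a measurable map from one example to a finite set. By continuity of translation in $L^1_{\mathrm{loc}}$, the probability that the added noise changes its value tends to zero as $\eta\to0$. There are finitely many steps, states and indices, so the whole computation is unchanged with probability tending to one. The bound (4) does not depend on $\eta$, so it passes to the limit.

**Step 2: iteration over rounds.** Put $\gamma_r=d/8-r(2k+3)$. Since
$$
p(2k+3)\le4pk\le4pd/K\le d/16,
$$
we have $\gamma_r\ge d/16$ for all $r\le p$.

Let $a_r=1+\Phi_r(\gamma_r,d/16)$. The transcript $W_0$ is empty, so Lemma 3.2(i) and convexity give $a_0\le C^d$. Lemma 3.3 and Proposition 3.4 give
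$$
a_{r+1}\le1+2^N\Phi_r(\gamma_{r+1},d/8)\le e^{C\Xi}a_r.
$$
The output $\hat\theta$ is a function of $W_p$. Taking $A=\varnothing$ in (1), we get
$$
\mathbb P\big(\mathcal G,\ \|\hat\theta-\theta\|\le\varepsilon\big)\le\varepsilon^{\gamma_p}a_p\le e^{Cp\Xi}\varepsilon^{d/16}.
$$
Since $p=32t$ and $K\le(2t)^{Ct}$, adding $\mathbb P(\mathcal G^c)$ proves (4). ∎

**Step 3: the corollary.** Let $L=\log(1/\varepsilon)$. For large $d$ we have $Ne^{-d/2}\le1/3$, so the second term of (4) is at least $1/3$. Taking logarithms and using $N\le\alpha d\le\alpha S$ gives
$$
L\le C_\alpha\Big(t+(2t)^{Ct}\frac{S}{d^2}\Big),
$$
where $C_\alpha$ depends only on $\alpha$. Hence
$$
t\ge\frac{L}{2C_\alpha}\qquad\text{or}\qquad(2t)^{Ct}\ge\frac{u}{2C_\alpha}.
$$
For sufficiently small $c$, both $L$ and $u$ are large. The second alternative then gives $t\ge c'\log u/\log\log u$ for some $c'=c'(\alpha)>0$. Either alternative also forces $t\ge2$, so that $T\ge td/2$. This proves the corollary. ∎
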